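# A Short Proof of the Gap-Dependent Sample Complexity of MDP-GapE

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Jonsson, Kaufmann, Ménard, Darwiche Domingues, Leurent and Valko (2020), which bounds the pseudo-count of every state-action pair explored by the planning algorithm MDP-GapE in terms of its sub-optimality gap. We replay a random past episode, conditioned on passing through the pair, and observe that it rarely meets a large confidence radius afterwards. This one tail bound replaces the conditional pseudo-counts, the transfer lemma, the summation lemma and the Cauchy–Schwarz step of the original analysis. The algorithm and the assumptions are unchanged, and the constant is smaller.

## 1 Introduction

In *Monte-Carlo planning*, an agent placed in a state $s_1$ of a Markov Decision Process (MDP) simulates trajectories in order to choose its next action. In the *fixed-confidence* version of the problem, it must return an $\varepsilon$-optimal action with probability at least $1-\delta$. The number of simulated transitions is its *sample complexity*.

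Jonsson et al. [8] introduced MDP-GapE for MDPs with horizon $H$, at most $K$ actions per state and at most $B$ successors per action. Their main result, Theorem 1 of [8], concerns a state-action pair at any step $h$, with gap $\tilde\Delta$ and *pseudo-count* $N$ (the sum over episodes of the probability of visiting the pair). It states that, on an event of high probability,

$$N\tilde\Delta\le 64\sqrt2(1+\sqrt2)\,\big(\sqrt{BK}\big)^{H-h}\sqrt{N\beta(N)},\tag{1}$$

where $\beta$ is a logarithmic threshold function. The bound is local, since even $\beta$ is evaluated at the pseudo-count of the pair itself. It also has no polynomial factor in $H$. In this paper we give a simpler proof of (1) that keeps both features.

**Related work.** Guarantees for planning go back to Sparse Sampling [11], and BRUE [4] has a guarantee in terms of the smallest gap. MDP-GapE builds on the bandit algorithm UGapE [5] and on its extension to game trees [9].

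The only earlier proof of (1) that we know is the one in [8]. It bounds gaps by diameters of confidence intervals, and diameters by expected confidence radii. It then sums the radii over time. For this it introduces a conditional pseudo-count for each ancestor and descendant, transfers the radii to these quantities, and applies Lemma 19 of [6] followed by the Cauchy–Schwarz inequality. The same summation scheme is used for reward-free exploration in [10], and the recent planner OT-GapE [2] is analysed on the template of [8].

Other arguments exist for neighbouring problems. The "target trick" of [17] gives a short analysis of best-policy identification, but it pays the inverse of a minimal visitation probability, which does not appear in (1). The bounds of [16] for tree MDPs concern algorithms that treat policies as bandit arms.

Our argument combines two known ideas. The first is to control confidence widths by counting how often they exceed each level, as done by Russo and Van Roy [14] and, for MDPs, by Osband and Van Roy [13]. The second is to draw a past policy at random, as in regret-to-PAC conversions [7].

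**Table 1: Ingredients of the two proofs of (1)**

| Task | Proof in [8] | This paper |
|---|---|---|
| Gaps to diameters | two lemmas and a corollary | two intervals overlap (Lemma 2) |
| Diameters to radii | three lemmas and a corollary | one identity (Lemma 3) |
| Radii to the pseudo-count | conditional pseudo-counts, a transfer lemma, Lemma 19 of [6], Cauchy–Schwarz | one tail bound, (8) |
| Sum over depths | arithmetico-geometric series | the same kind of series |

**Contributions.** We prove (1) with the constant $212$ in place of $64\sqrt2(1+\sqrt2)\approx218.5$. The proof is in Appendix B, and Pinsker's inequality is the only outside result it uses. Its two lemmas are condensed forms of steps in [8]. The change of method is in the third row of Table 1: after conditioning a random episode on visiting the pair, we never have to track how the visits to a descendant are shared among its ancestors. To make the sample complexity bound self-contained, we also prove that the underlying event has probability at least $1-\delta$.

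## 2 Learning Framework and Notation

The setting is that of [8]. We fix a horizon $H$, a discount $\gamma\in(0,1]$, a tolerance $\varepsilon>0$ and a risk $\delta\in(0,1)$. Each state offers at most $K$ actions. The initial state $s_1$ offers at least two, as the algorithm requires, so $BK\ge2$.

A *node* $x=(h,s,a)$ is a state-action pair together with a step $h\in\{1,\dots,H\}$. We identify an action $a$ in $s_1$ with the *root node* $(1,s_1,a)$. Each visit to $x$ returns a fresh sample of a reward in $[0,1]$, with mean $r(x)$, and of a next state, with law $p_x$. This law is carried by a list of $B$ states, and we view it as an element of the probability simplex $\Sigma_B$. Search trees that do not merge states are the special case in which states are histories.

**Optimal values.** For a law $q$ and a function $f$ on states, write $qf=\sum_s q(s)f(s)$. With $Q=0$ at step $H+1$, the optimal value of a node at step $h$ is

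$$Q(x)=r(x)+\gamma\,p_xV_{h+1},\qquad V_{h+1}(s)=\max_aQ(h+1,s,a).$$

**Counts and pseudo-counts.** Episode $t$ starts in $s_1$ and follows a deterministic policy $\pi^t$ computed from the earlier episodes. Let $n^t(x)$ be the number of visits to $x$ in the first $t$ episodes, and let $w^t(x)$ be the probability that a trajectory of $\pi^t$ visits $x$. The *pseudo-count* of $x$ is

$$\bar n^t(x)=\sum_{i=1}^tw^i(x).$$

**Two classical inequalities.** We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli version. *Pinsker's inequality* states that $\mathrm{TV}(p,q):=\frac12\|p-q\|_1\le\sqrt{\mathrm{KL}(p,q)/2}$. *Ville's inequality*, used only in Appendix A, states that a non-negative supermartingale started at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

## 3 The MDP-GapE Algorithm

We recall the algorithm of [8]. Ties are broken arbitrarily.

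**Confidence bounds on the values.** Let $\hat r^t(x)$ and $\hat p^t_x$ be the empirical mean reward and transition law after $t$ episodes, and let $n=n^t(x)$. Given thresholds $\beta^r$ and $\beta^p$, whose dependence on $\delta$ we leave implicit, set

$$
\begin{aligned}
[\ell^t(x),u^t(x)]&=\{\mu\in[0,1]:\ n\,\mathrm{kl}(\hat r^t(x),\mu)\le\beta^r(n)\},\\
\mathcal C^t(x)&=\{q\in\Sigma_B:\ n\,\mathrm{KL}(\hat p^t_x,q)\le\beta^p(n)\}.
\end{aligned}
$$

When $n=0$, these sets are $[0,1]$ and $\Sigma_B$. Starting from $U^t=L^t=0$ at step $H+1$, define for $x$ at step $h$

$$
\begin{aligned}
U^t(x)&=u^t(x)+\gamma\max_{q\in\mathcal C^t(x)}q\overline V^t_{h+1},&\qquad\overline V^t_{h+1}(s)&=\max_aU^t(h+1,s,a),\\
L^t(x)&=\ell^t(x)+\gamma\min_{q\in\mathcal C^t(x)}q\underline V^t_{h+1},&\underline V^t_{h+1}(s)&=\max_aL^t(h+1,s,a).
\end{aligned}\tag{2}
$$

By backward induction, $0\le L^t(x)\le U^t(x)\le H-h+1$. The *diameter* of $x$ is $D^t(x)=U^t(x)-L^t(x)$.

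**Sampling and stopping.** Among the root nodes, the algorithm selects a candidate and a challenger,

$$b^t\in\arg\min_b\Big[\max_{a\ne b}U^t(a)-L^t(b)\Big],\qquad c^t\in\arg\max_{c\ne b^t}U^t(c).$$

At step $1$, the policy $\pi^{t+1}$ plays whichever of $b^t$ and $c^t$ has the larger diameter. At later steps it plays an action that maximizes $U^t$. The algorithm stops at

$$\tau=\inf\{t\ge0:\ U^t(c^t)-L^t(b^t)\le\varepsilon\}$$

and recommends $b^\tau$. Its sample complexity is $H\tau$.

## 4 Analysis of MDP-GapE

**High probability event.** As in [8], let $\mathcal E$ be the event that, for all $t$ and all nodes $x$,

$$r(x)\in[\ell^t(x),u^t(x)],\qquad p_x\in\mathcal C^t(x),\qquad n^t(x)\ge\tfrac12\bar n^t(x)-\beta^{\mathrm{cnt}},\tag{3}$$

where $\beta^{\mathrm{cnt}}$ is a third threshold.

### 4.1 Correctness

On $\mathcal E$, the true reward and transition law belong to the sets used in (2). Backward induction therefore gives

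$$L^t(x)\le Q(x)\le U^t(x)\qquad\text{for all }t\text{ and }x.\tag{4}$$

In particular, $Q(a)\le U^\tau(c^\tau)\le L^\tau(b^\tau)+\varepsilon\le Q(b^\tau)+\varepsilon$ for every $a\neq b^\tau$, so the recommendation is $\varepsilon$-optimal. The following calibration is that of [8]. We prove it in Appendix A.

**Lemma 1.** *Let $c_\delta=\log(3(BK)^H/\delta)$. Then $\mathbb P(\mathcal E)\ge1-\delta$ for*

$$\beta^{\mathrm{cnt}}=c_\delta,\qquad\beta^r(n)=c_\delta+\log\big(e(1+n)\big),\qquad\beta^p(n)=c_\delta+(B-1)\log\Big(e\big(1+\tfrac n{B-1}\big)\Big),$$

*with $\beta^p=c_\delta$ when $B=1$.*

Let $\beta$ be the maximum of the three thresholds. With $d=\max(B-1,1)$, it equals

$$\beta(n)=c_\delta+d\log\big(e(1+n/d)\big).$$

The proof of Theorem 1 uses only three facts about $\beta$: it is at least $\max(1,\beta^r,\beta^p,\beta^{\mathrm{cnt}})$, it is non-decreasing, and $\beta(n)/n$ is non-increasing. The last holds because $\beta$ is concave and $\beta(0)>0$.

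### 4.2 Sample Complexity

**Definition 1.** Let $\Delta$ be the difference between the two largest values of $Q$ at the root, counted with multiplicity. The gap of $x=(h,s,a)$ is

$$\tilde\Delta(x)=\begin{cases}\max\big(V_1(s_1)-Q(x),\ \Delta,\ \varepsilon\big)&\text{if }h=1,\\ V_h(s)-Q(x)&\text{if }h\ge2.\end{cases}$$

**Theorem 1.** *On $\mathcal E$, the time $\tau$ is finite, and every node $x$ at every step $h$ satisfies*

$$\bar n^\tau(x)\,\tilde\Delta(x)\le212\,\big(\sqrt{BK}\big)^{H-h}\sqrt{\bar n^\tau(x)\,\beta\big(\bar n^\tau(x)\big)}.$$

*If $BK\ge4$, the constant $212$ can be replaced by $64$.*

This implies (1), and is proved in Appendix B. The last step of the proof in [8] bounds $(1-1/\sqrt{BK})^{-2}$ by $4$, which requires $BK\ge4$. Theorem 1 confirms (1) for $BK\in\{2,3\}$ as well.

When $\tilde\Delta(x)>0$, put $A(x)=212^2(BK)^{H-h}/\tilde\Delta(x)^2$. Lemma 4 in Appendix C turns Theorem 1 into the explicit bound

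$$\bar n^\tau(x)\le2A(x)\Big[c_\delta+d\log\big(e(1+2A(x))\big)\Big].\tag{5}$$

The same bound holds for the pseudo-count of any trajectory prefix containing $x$, since a prefix is at most as likely as each of its nodes. The pseudo-counts of the root nodes add up to $\tau$, so we also recover the sample complexity bound of [8].

**Corollary 1.** *With probability at least $1-\delta$, MDP-GapE recommends an $\varepsilon$-optimal action after*

$$\tau=\mathcal O\left(\sum_{a}\frac{(BK)^{H-1}}{\tilde\Delta(a)^2}\Big[\log\frac1\delta+BH\log(BK)+B\log\Big(1+\frac1{\tilde\Delta(a)}\Big)\Big]\right)$$

*episodes, where the sum is over root actions and the implied constant is absolute.*

**On the logarithmic terms.** The logarithm of the inverse gap appears in the explicit bound of [8], but is left out of the $\mathcal O$ in their Corollary 1. Also, [8] defines $\beta$ as the maximum of the thresholds, as we do, but prints a closed form that drops the logarithmic term of $\beta^r$ when $B=1$.

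Neither term can be removed. Take $H=1$, $\varepsilon\le1/4$ and two actions whose reward is always $1/2$. At stopping, $u^\tau(c^\tau)\le\frac12+\varepsilon$, so the count $n$ of $c^\tau$ satisfies $\beta^r(n)/n\le\mathrm{kl}(\frac12,\frac12+\varepsilon)\le4\varepsilon^2$. Hence $n\varepsilon^2\ge\frac14\log(1/(4\varepsilon^2))$.

## 5 Conclusion

The guarantee of MDP-GapE follows from a counting fact: a node can collect only $\mathcal O(\beta/z^2)$ pseudo-count while its confidence radius exceeds $z$. A random episode through a node of large pseudo-count therefore meets mostly small radii, and the gap of that node must be small. The counting argument does not use the sampling rule, so it applies to any planner for which analogues of Lemmas 2 and 3 hold.

## Appendix A. Concentration Events

This appendix proves Lemma 1. It is needed for Corollary 1 but not for Theorem 1.

### A.1 One deviation inequality for rewards and transitions

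The next statement merges two inequalities of [8]. As there, the proof uses a uniform mixture. We read the mixture as a universal portfolio, following [12, 15], and bound it by the volume argument of Blum and Kalai [1].

**Proposition 1.** *Let $k\ge1$, and let $Z_1,Z_2,\dots$ be i.i.d. in $\Sigma_{k+1}$, with mean $p$ and running averages $\hat p_n$. For every $\lambda>0$,*

$$\mathbb P\Big(\exists n\ge1:\ n\,\mathrm{KL}(\hat p_n,p)>\lambda+k\log\big(e(1+n/k)\big)\Big)\le e^{-\lambda}.$$

*Proof.* Let $j$ range over the support of $p$, which almost surely carries every $Z_i$. For $q\in\Sigma_{k+1}$, put

$$M_n(q)=\prod_{i\le n}\prod_j(q_j/p_j)^{Z_{i,j}},\qquad\text{with }0^0=1.$$

By the weighted arithmetic-geometric mean inequality, the $i$-th factor is at most $\sum_jZ_{i,j}q_j/p_j$, whose mean is at most $1$. So $M_n(q)$ is a non-negative supermartingale started at $1$, and so is its average $M_n$ over a uniform $q$.

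Let $\alpha=k/(n+k)$. The set $(1-\alpha)\hat p_n+\alpha\Sigma_{k+1}$ fills a fraction $\alpha^k$ of the simplex. On this set,

$$M_n(q)\ge(1-\alpha)^nM_n(\hat p_n)=(1+k/n)^{-n}e^{n\mathrm{KL}(\hat p_n,p)}\ge e^{-k}e^{n\mathrm{KL}(\hat p_n,p)}.$$

Hence $M_n\ge\big(e(1+n/k)\big)^{-k}e^{n\mathrm{KL}(\hat p_n,p)}$, and Ville's inequality concludes. ∎

### A.2 Proof of Lemma 1

Fix a node $x$, and draw in advance the i.i.d. samples that its successive visits will reveal. Apply Proposition 1 to the vectors $(R,1-R)$, where $R$ is a reward, and, if $B\ge2$, to the indicator vectors of the next states. Each of the first two conditions in (3) then fails at some time with probability at most $e^{-c_\delta}$.

The third condition is handled as in [3]. A Bernoulli variable $Y$ with mean $w$ satisfies $\mathbb Ee^{-Y}=1-(1-1/e)w\le e^{-w/2}$. Thus $\exp(\bar n^t(x)/2-n^t(x))$ is a supermartingale, and Ville's inequality bounds the failure probability by $e^{-c_\delta}$.

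Nodes that cannot be reached from $s_1$ satisfy (3) trivially. There are at most $K\sum_{i<H}(BK)^i\le2(BK)^H/B$ other nodes. For $B\ge2$, a union bound gives $\mathbb P(\mathcal E^c)\le3(BK)^He^{-c_\delta}=\delta$. For $B=1$, the simplex is a point and $n^t=\bar n^t$. Only the first condition can then fail, and $\mathbb P(\mathcal E^c)\le2\delta/3$. ∎

## Appendix B. Proof of Theorem 1

Throughout this appendix we fix a run of the algorithm on which $\mathcal E$ holds. Its policies, counts and confidence bounds are from now on deterministic. In the proofs of the two lemmas we drop the superscript $t$.

### B.1 From gaps to diameters

**Lemma 2.** *If $t<\tau$ and $w^{t+1}(x)>0$, then $\tilde\Delta(x)\le2D^t(x)$.*

*Proof.* Let $x=(h,s,a)$. If $h\ge2$, the action $a$ maximizes $U$ in $s$. By (4), both $Q(x)$ and $V_h(s)$ lie in $[L(x),U(x)]$, which proves the claim.

If $h=1$, then $x$ is the wider of $b$ and $c$, and the largest upper bound at the root is $U(b)$ or $U(c)$. The confidence intervals of $b$ and $c$ overlap. Indeed, $U(c)>L(b)+\varepsilon$ because $t<\tau$, while $L(c)>U(b)$ would give

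$$\max_{a'\ne c}U(a')-L(c)<U(c)-L(b)=\max_{a'\ne b}U(a')-L(b),$$

contradicting the choice of $b$.

Their union is thus an interval $J$ of length at most $2D(x)$. It contains $L(b)$ and $U(c)$, which are more than $\varepsilon$ apart. By (4), it contains $Q(b)$ and $Q(c)$, and no root value lies above it. So it also contains the two largest root values. Each of the three terms defining $\tilde\Delta(x)$ is therefore at most the length of $J$. ∎

### B.2 From diameters to radii

Define the *confidence radius*

$$\rho^t(x)=\min\left(1,\sqrt{\frac{2\beta(n^t(x))}{n^t(x)}}\right),$$

equal to $1$ when $n^t(x)=0$. By Pinsker's inequality and the triangle inequality, $\rho^t(x)$ bounds both $u^t(x)-\ell^t(x)$ and the total variation distance between any two elements of $\mathcal C^t(x)$.

**Lemma 3.** *Let $x$ be a node at step $h$ and let $m=H-h$. For a trajectory of nodes $X_h=x,X_{h+1},\dots,X_H$ that follows $\pi^{t+1}$ after $x$ in the true MDP,*

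$$D^t(x)\le\sum_{k=0}^m\big(2(m-k)+1\big)\,\mathbb E\big[\rho^t(X_{h+k})\big].$$

*Proof.* Let $q$ and $q'$ attain the maximum and the minimum in (2). Omitting the index $h+1$,

$$D(x)=u(x)-\ell(x)+\gamma\Big[(q-p_x)\overline V+(p_x-q')\underline V+p_x(\overline V-\underline V)\Big].$$

The laws $q,q',p_x$ belong to $\mathcal C(x)$, and $\overline V,\underline V$ take values in $[0,m]$. So the first two terms in the bracket are each at most $m\rho(x)$. The third is at most $\mathbb E[D(X_{h+1})]$, because $\pi^{t+1}$ maximizes $U$ at step $h+1$. Hence

$$D(x)\le(2m+1)\rho(x)+\mathbb E[D(X_{h+1})],$$

with $D=0$ at step $H+1$. Induction on $m$ gives the claim. ∎

### B.3 Detailed proof of Theorem 1

Fix a node $x$ at step $h$ and an integer $T\le\tau$. Put $m=H-h$ and $N=\bar n^T(x)$. We prove the inequality of the theorem at time $T$, and may assume that $N>0$.

**Step 1: replaying a random episode through $x$.** Draw $I$ uniformly in $\{0,\dots,T-1\}$, and then draw a fresh trajectory $X_1,\dots,X_H$ of the policy $\pi^{I+1}$ in the true MDP. The event $\{X_h=x\}$ has probability $N/T$. Let $\mathbf P$ and $\mathbf E$ denote probability and expectation conditioned on this event. For every $t<T$ and every node $y$ at step $h+k$,

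$$\mathbf P(I=t,\ X_{h+k}=y)\le\frac{w^{t+1}(y)/T}{N/T}=\frac{w^{t+1}(y)}N.\tag{6}$$

Under $\mathbf P$ we have $w^{I+1}(x)>0$ and, given $I$, the trajectory follows $\pi^{I+1}$ from $x$. Lemmas 2 and 3 therefore give

$$\tilde\Delta(x)\le2\sum_{k=0}^m\big(2(m-k)+1\big)\,\mathbf E\big[\rho^I(X_{h+k})\big].\tag{7}$$

**Step 2: large radii are rare.** Let $v_k=\sqrt{7(BK)^k\beta(N)/N}$. We claim that

$$\mathbf P\big(\rho^I(X_{h+k})>z\big)\le v_k^2/z^2\qquad\text{for all }z>0.\tag{8}$$

Only the case $v_k<z<1$ needs proof. Suppose that $\rho^t(y)>z$, and let $n=n^t(y)$. Then $n<N$, since otherwise $\rho^t(y)^2\le2\beta(N)/N<z^2$. It follows that $nz^2\le2\beta(n)\le2\beta(N)$, and the third condition in (3) yields

$$\bar n^{t+1}(y)\le\bar n^t(y)+1\le2n+2\beta^{\mathrm{cnt}}+1\le7\beta(N)/z^2.$$

Applying this to the last $t<T$ with $\rho^t(y)>z$, if there is one, we get

$$\sum_{t<T:\ \rho^t(y)>z}w^{t+1}(y)\le7\beta(N)/z^2.$$

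At most $(BK)^k$ nodes $y$ can be reached from $x$ in $k$ steps. Summing over them and using (6) proves (8).

**Step 3: integrating the tail.** By (8),

$$\mathbf E\big[\rho^I(X_{h+k})\big]\le\int_0^\infty\min\big(1,v_k^2/z^2\big)\,dz=2v_k.$$

Let $\theta=(BK)^{-1/2}$, so that $v_{m-j}=\theta^jv_m$. Then (7) becomes

$$\tilde\Delta(x)\le4v_m\sum_{j\ge0}(2j+1)\theta^j=4\sqrt7\,\frac{1+\theta}{(1-\theta)^2}\,\big(\sqrt{BK}\big)^{H-h}\sqrt{\frac{\beta(N)}N}.$$

Since $BK\ge2$, the fraction $(1+\theta)/(1-\theta)^2$ is at most $10+7\sqrt2<20$, and $80\sqrt7<212$. If $BK\ge4$, it is at most $6$, and $24\sqrt7<64$. Multiplying by $N$ gives the inequality of the theorem at time $T$.

Finally, root gaps are at least $\varepsilon$ and $\beta(n)/n\to0$, so this inequality bounds the pseudo-counts of the root nodes independently of $T$. These pseudo-counts add up to $T$. Hence $\tau$ is finite, and we may take $T=\tau$. ∎

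## Appendix C. A Technical Lemma

The following lemma is used only to pass from Theorem 1 to (5).

**Lemma 4.** *If $A>0$ and $0\le N\le A\beta(N)$, then $N\le2A\big[c_\delta+d\log(e(1+2A))\big]$.*

*Proof.* By concavity, $\log(ey)\le\log y_0+y/y_0$ for all $y,y_0>0$. Taking $y=1+N/d$ and $y_0=1+2A$ gives

$$N\le A\Big[c_\delta+d\log(1+2A)+\frac{d+N}{1+2A}\Big]\le A\Big[c_\delta+d\log\big(e(1+2A)\big)\Big]+\frac N2.$$

Rearranging proves the claim. ∎
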